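\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{A Short Proof of the Complexity Bound for\\ Safe Zeroth-Order Sequential QCQP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper concerns SZO-QQ, the method of Guo, Jiang, Ferrari-Trecate and Kamgarpour for optimization under unknown smooth constraints. Their main theorem says that, in dimension $d$, the method finds an $\eta$-KKT pair using $O(d/\eta^2)$ iterations and $O(d^2/\eta^2)$ samples, none of them infeasible. We give a short, self-contained proof with the same assumptions and the same explicit iteration bound. One lemma, obtained by solving a linear system for the subproblem multipliers, replaces both the study of a limiting subproblem and the perturbation analysis of the dual. The original proof treats the iterates as independent of $\eta$. We also prove a version that accounts for their dependence on $\eta$, and show by example that it is not enough to impose the assumptions for each $\eta>0$ separately.
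\end{abstract}

\section{Introduction}
In controller tuning and power system operation, a constraint can often be evaluated only by an experiment, and the experiment must itself respect the constraint. Safe zeroth-order methods are designed for this situation: they use function values alone and query only feasible points.

Existing methods certify feasibility in different ways. SafeOpt \cite{sui} uses Gaussian process confidence bounds, and LB-SGD \cite{usmanova} takes short steps on a log-barrier function. SZO-QQ minimizes over an intersection of balls built from finite differences. It was introduced for convex problems in \cite{convex} and extended to non-convex ones in \cite{guo}, whose Theorem~4 is the complexity result studied here. A variant with linear subproblems is given an asymptotic analysis in \cite{lp}.

With exact gradients, the iteration is a form of the moving balls method of Auslender, Shefi and Teboulle \cite{mba}; see also \cite{bolte}. For a related method, Boob, Deng and Lan \cite[Theorem~1]{boob} bound the subproblem multipliers and then pass to the limit in the optimality conditions. This is the analysis closest in spirit to ours. However, it assumes a constraint qualification at every feasible point and yields an unspecified bound. The theorem of \cite{guo} assumes one at a single point, and SZO-QQ stops only when a multiplier falls below a prescribed threshold.

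The only earlier proof of that theorem known to us is the one in \cite{guo}. It constructs a limit of the local feasible sets and shows that an accumulation point solves a limiting subproblem (Lemmas~4 and~5 there). It then proves that the iterates converge (Lemma~2), and applies perturbation theory \cite{bonnans} to the dual subproblems to obtain convergence of the multipliers (Lemma~3).

\textit{Contributions:} We reprove the theorem without these four lemmas.
\begin{enumerate}
\item[(a)] In Section~\ref{sec:prop}, we solve the stationarity equation of the subproblem for its multiplier. This gives at once the KKT property of the accumulation point and the multiplier bound near it.
\item[(b)] In Section~\ref{sec:comp}, we obtain the complexity bound from a neighborhood that no step can leave. Apart from calculus and compactness, the proof uses only the KKT conditions of a convex program with a Slater point.
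\item[(c)] In Section~\ref{sec:eta}, which is not needed for (a) or (b), we treat the dependence of the iterates on the tolerance.
\end{enumerate}
The tools are classical. The least-squares formula in (a) is familiar from the analysis of penalty methods \cite[Theorem~17.2]{nocedal}, and (b) adapts the idea of the capture theorem for gradient methods \cite[Section~1.2]{bertsekas}. The case distinction in the feasibility proof and the summation of the descent inequality come from \cite{convex,guo}. The finite-difference error bound is standard \cite{berahas}. We include proofs of all of these steps.

\textit{Notations:} The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_j$, and $\lambda^{(i)}$ is the $i$-th entry of $\lambda$. The closed ball and the sphere with center $x$ and radius $r$ are $\mathcal B_r(x)$ and $\mathcal{SP}_r(x)$. The segment from $x$ to $y$ is $[x,y]$. The index $i$ ranges over $1,\dots,m$, and the subscript ``$\max$'' denotes a maximum over $i$.

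\section{Problem Formulation}
Given continuously differentiable functions $f_i:\mathbb R^d\to\mathbb R$, accessible only through their values, consider
\begin{equation}\label{eq:problem}
\min_{x\in\Omega} f_0(x),\qquad \Omega:=\{x\in\mathbb R^d: f_i(x)\le0\text{ for all }i\}.
\end{equation}
As in \cite{guo}, the objective $f_0(x)=c^\top x$ is known and linear. An unknown objective is moved into the constraints by adding an epigraph variable. A \emph{sample} is an evaluation of all the $f_i$ at one point.

\begin{definition}
For $\eta\ge0$, we call $(x,\lambda)\in\Omega\times\mathbb R^m_{\ge0}$ an $\eta$-KKT pair if
\begin{equation}\label{eq:kkt}
\Big\|c+\sum_i\lambda^{(i)}\nabla f_i(x)\Big\|\le\eta,\qquad |\lambda^{(i)}f_i(x)|\le\eta\quad\text{for all }i.
\end{equation}
A KKT pair is a $0$-KKT pair.
\end{definition}

The following assumptions are always in force. Our assumptions and theorems carry the same numbers as their counterparts in \cite{guo}.

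\begin{assumption}\label{as:smooth}
Known constants $L_i$ and $M_i$ strictly exceed the Lipschitz constants on $\Omega$ of $f_i$ and $\nabla f_i$, respectively.
\end{assumption}
\begin{assumption}
The starting point $x_0$ is strictly feasible: $\max_i f_i(x_0)<0$.
\end{assumption}
\begin{assumption}
For some $\beta\ge f_0(x_0)$, the set $\mathcal P_\beta:=\{x\in\Omega:f_0(x)\le\beta\}$ is bounded.
\end{assumption}
Thus $\mathcal P_\beta$ is compact and $f^*:=\inf_\Omega f_0$ is finite.

\section{Safe Zeroth-Order Algorithm}
This section recalls the method of \cite{guo} and records the properties of a single step.

\subsection{Local feasible sets}
For $x\in\Omega$, put $l(x):=\min_i(-f_i(x))/L_{\max}$. Given a strictly feasible $x$ and a \emph{radius} $0\le\nu\le l(x)/\sqrt d$, define
\begin{gather*}
\nabla^\nu f_i(x):=\sum_{j=1}^d\frac{f_i(x+\nu e_j)-f_i(x)}{\nu}\,e_j,\\
q_i(y):=f_i(x)+\nabla^\nu f_i(x)^\top(y-x)+2M_i\|y-x\|^2,\qquad
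\mathcal S:=\{y:q_i(y)\le0\text{ for all }i\}.
\end{gather*}
For $\nu=0$ we set $\nabla^0f_i:=\nabla f_i$. The set $\mathcal S$ is compact and convex, and $q_i(x)=f_i(x)<0$.

\begin{theorem}\label{th:safe}
The points of $\mathcal S$ and the samples $x+\nu e_j$ are strictly feasible. With $\alpha_i:=\sqrt d\,M_i/2$,
\begin{equation}\label{eq:err}
\|\nabla q_i(y)-\nabla f_i(y)\|\le\alpha_i\nu+5M_i\|y-x\|\qquad\text{for all }y\in\Omega.
\end{equation}
\end{theorem}
Appendix~\ref{ap:safe} derives both statements from Taylor's inequality.

\subsection{The SZO-QQ algorithm}
A \emph{step} from $x$ with radius $\nu$ moves to the unique solution $x^+$ of
\begin{equation}\label{eq:sp1}
\min_{y\in\mathcal S}\ f_0(y)+\mu\|y-x\|^2,\tag{SP1}
\end{equation}
where $\mu>0$ is fixed. Theorem~\ref{th:safe} and comparison with $y=x$ give
\begin{equation}\label{eq:descent}
[x,x^+]\subset\Omega,\qquad f_0(x^+)+\mu\|x^+-x\|^2\le f_0(x).
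\end{equation}
Every minimizer of a differentiable convex program with a strictly feasible point satisfies the KKT conditions, and its multipliers are the optimal dual solutions \cite[Section~5.5.3]{boyd}. Hence the step has a \emph{multiplier} $\lambda\ge0$, meaning any such vector with
\begin{equation}\label{eq:subkkt}
c+2\mu(x^+-x)+\sum_i\lambda^{(i)}\nabla q_i(x^+)=0,\qquad \lambda^{(i)}q_i(x^+)=0\quad\text{for all }i.
\end{equation}

Given $\eta,\xi,\Lambda>0$, a step is \emph{terminal} if it meets two conditions:
\begin{itemize}
\item[(T1)] $\|x^+-x\|\le\xi$;
\item[(T2)] the following problem has optimal value at most $2\Lambda$:
\begin{equation}\label{eq:sp2}
\begin{aligned}
\min_{\lambda\ge0}\ \|\lambda\|_\infty\quad\text{s.t.}\quad
&\Big\|c+2\mu(x^+-x)+\sum_i\lambda^{(i)}\nabla q_i(x^+)\Big\|\le\eta/2,\\
&|\lambda^{(i)}q_i(x^+)|\le\eta/2\quad\text{for all }i.
\end{aligned}\tag{SP2}
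\end{equation}
\end{itemize}
By \eqref{eq:subkkt}, a step whose multiplier has $\|\lambda\|_\infty\le2\Lambda$ satisfies (T2) for every $\eta$.

A \emph{trajectory} is an infinite sequence of steps $x_{k+1}=x_k^+$ starting at $x_0$, with any admissible radii. Algorithm~\ref{alg} follows the trajectory with radii
\begin{equation}\label{eq:nu}
\nu_k^*:=\min\Big\{\frac{l(x_k)}{\sqrt d},\ \frac1k,\ \frac{\eta}{12\alpha_{\max}m\Lambda}\Big\}\qquad(1/0:=\infty)
\end{equation}
up to its first terminal step. Each iteration takes $d+1$ samples, all feasible by Theorem~\ref{th:safe}.

\begin{algorithm}[htbp]
\caption{SZO-QQ \cite{guo}}\label{alg}
\textbf{Input:} $x_0$ and $\mu,\eta,\xi,\Lambda>0$
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Take the step from $x_k$ with radius $\nu_k^*$ to obtain $x_{k+1}$.
\State If the step is terminal, return $x_{k+1}$ and a solution of \eqref{eq:sp2}.
\EndFor
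\end{algorithmic}
\end{algorithm}

\section{Properties of the iterates and the output}\label{sec:prop}
We first examine the multipliers of steps taken near a given point, and then the accuracy of the returned pair.

\subsection{Multipliers and accumulation points}
Write $\mathcal A(x):=\{i:f_i(x)=0\}$. We say that LICQ holds at $x\in\Omega$ if the vectors $\nabla f_i(x)$, $i\in\mathcal A(x)$, are linearly independent.

\begin{lemma}\label{le:mult}
Let LICQ hold at $x_c\in\Omega$. Consider any sequence of steps, from $y_n$ to $y_n^+$, with $y_n\to x_c$ and $y_n^+\to x_c$. Their multipliers converge, and the limit is the unique $\lambda_c$ for which $(x_c,\lambda_c)$ is a KKT pair.
\end{lemma}
The steps need not be consecutive or lie on one trajectory. The reason for the lemma is that, near $x_c$, the first equation of \eqref{eq:subkkt} is a linear system of full column rank in the active multipliers.

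\begin{assumption}\label{as:licq}
The trajectory has an accumulation point $x_c$ at which LICQ holds.
\end{assumption}

\begin{theorem}\label{th:acc}
Under Assumption~\ref{as:licq}, exactly one vector $\lambda_c$ makes $(x_c,\lambda_c)$ a KKT pair of \eqref{eq:problem}.
\end{theorem}
Appendix~\ref{ap:mult} proves the lemma and deduces the theorem.

\subsection{Accuracy of the output}
The threshold used in \cite{guo} is
\begin{equation}\label{eq:h}
h(\eta):=\min\Big\{\frac{\eta}{60\Lambda\sum_iM_i},\ \frac{\eta}{12\mu},\ 1,\ \frac{\eta}{4\Lambda(\alpha_{\max}+2L_{\max}+2M_{\max})}\Big\}.
\end{equation}
\begin{theorem}\label{th:out}
With $\xi=h(\eta)$, any pair returned by Algorithm~\ref{alg} is an $\eta$-KKT pair of \eqref{eq:problem}.
\end{theorem}
Both inequalities in \eqref{eq:kkt} follow from \eqref{eq:err}; see Appendix~\ref{ap:out}.

\section{Complexity analysis}\label{sec:comp}
It remains to bound the index of the first terminal step. Two further assumptions concern the pair $(x_c,\lambda_c)$ of Theorem~\ref{th:acc}.

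\begin{assumption}\label{as:dual}
$\|\lambda_c\|_\infty<\Lambda$.
\end{assumption}
\begin{assumption}\label{as:min}
The point $x_c$ is a strict local minimizer of $f_0$ on $\Omega$.
\end{assumption}

\begin{theorem}\label{th:main}
Let a trajectory $\{x_k\}$ satisfy Assumptions~\ref{as:licq}--\ref{as:min}. There is $\bar\eta\in(0,1)$ with the following properties, for all $0<\eta\le\bar\eta$ and $\xi=h(\eta)$.
\begin{enumerate}
\item A terminal step occurs within $\overline{\mathcal K}(\eta)+1$ iterations, where
\[
\overline{\mathcal K}(\eta):=\frac{f_0(x_0)-f^*}{\mu\,h(\eta)^2}.
\]
\item If $f_0(x_0)-f^*<C_1$, a run of Algorithm~\ref{alg} along the trajectory returns an $\eta$-KKT pair after $O(d/\eta^2)$ iterations and $O(d^2/\eta^2)$ samples, all feasible. The implied constants depend only on $C_1,\mu,\Lambda,L_{\max}$ and $\sum_iM_i$.
\item There are an index $N$ and an open set $U\ni x_N$, independent of $\eta$, such that Points 1 and 2 hold with the same $\bar\eta$ for every trajectory that is in $U$ at time $N$.
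\end{enumerate}
\end{theorem}
Points 1 and 2 are \cite[Theorem~4]{guo}; there too, $\bar\eta$ is determined from a fixed sequence of iterates. Point 3 is a by-product used in Section~\ref{sec:eta}. The proof, in Appendix~\ref{ap:main}, takes for $U$ the part of a small ball around $x_c$ where $f_0$ is close to or below $f_0(x_c)$. A step cannot leave $U$, since it descends along a feasible segment. Inside $U$, Lemma~\ref{le:mult} makes (T2) automatic, so each non-terminal step lowers $f_0$ by more than $\mu\xi^2$.

\begin{remark}
The last entry of \eqref{eq:h} is the only one involving $d$, and neither the accuracy nor the termination argument uses it. Deleting it therefore gives $O(1/\eta^2)$ iterations and $O(d/\eta^2)$ samples for $\eta\le\bar\eta$. With either threshold, $\bar\eta$ depends on the problem instance.
\end{remark}

\section{Dependence of the iterates on the tolerance}\label{sec:eta}
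The radii \eqref{eq:nu} involve $\eta$, so changing the tolerance can change the trajectory. The proof in \cite{guo} does not take this into account. Point 3 of Theorem~\ref{th:main} allows us to do so, by placing the assumptions on the trajectory obtained from \eqref{eq:nu} at $\eta=0$, which uses exact gradients.

\begin{proposition}\label{pr:unif}
Suppose that the trajectory for $\eta=0$ satisfies Assumptions~\ref{as:licq}--\ref{as:min}. Then Points 1 and 2 of Theorem~\ref{th:main} hold for Algorithm~\ref{alg}, with radii \eqref{eq:nu} and $\xi=h(\eta)$, for all sufficiently small $\eta>0$.
\end{proposition}
One might instead impose the assumptions for each $\eta>0$ separately and ask for a common $\bar\eta$. That statement is false, because the iterates can linger near a different KKT point whose multiplier exceeds $2\Lambda$.

\begin{proposition}\label{pr:ex}
There is an instance with $d=2$ and $m=1$ in which the trajectory with radii \eqref{eq:nu} satisfies Assumptions~\ref{as:licq}--\ref{as:min} for every $\eta>0$, with the same $x_c$, but Algorithm~\ref{alg} with $\xi=h(\eta)$ needs more than $1/(32\eta^4)$ iterations whenever $\eta\le1/10$.
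\end{proposition}
These propositions are proved in Appendices~\ref{ap:unif} and~\ref{ap:ex}.

\section{Conclusions}
The complexity theorem for SZO-QQ follows from a Taylor estimate, a linear system for the multipliers, and descent inside an invariant neighborhood. The threshold $\bar\eta$ is governed by the time needed to enter that neighborhood. Proposition~\ref{pr:ex} shows that this time cannot be controlled by the properties of the limit point alone.

\begin{thebibliography}{99}
\bibitem{sui} Y. Sui, A. Gotovos, J. Burdick, and A. Krause, ``Safe exploration for optimization with Gaussian processes,'' in \emph{Proc. ICML}, 2015, pp. 997--1005.
\bibitem{usmanova} I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, ``Log barriers for safe black-box optimization with application to safe reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{convex} B. Guo, Y. Jiang, M. Kamgarpour, and G. Ferrari-Trecate, ``Safe zeroth-order convex optimization using quadratic local approximations,'' in \emph{Proc. ECC}, 2023. arXiv:2211.02645.
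\bibitem{guo} B. Guo, Y. Jiang, G. Ferrari-Trecate, and M. Kamgarpour, ``Safe zeroth-order optimization using quadratic local approximations,'' arXiv:2303.16659, 2023.
\bibitem{lp} B. Guo, Y. Wang, Y. Jiang, M. Kamgarpour, and G. Ferrari-Trecate, ``Safe zeroth-order optimization using linear programs,'' in \emph{Proc. IEEE CDC}, 2023, pp. 556--561.
\bibitem{mba} A. Auslender, R. Shefi, and M. Teboulle, ``A moving balls approximation method for a class of smooth constrained minimization problems,'' \emph{SIAM J. Optim.}, vol. 20, no. 6, pp. 3232--3259, 2010.
\bibitem{bolte} J. Bolte and E. Pauwels, ``Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs,'' \emph{Math. Oper. Res.}, vol. 41, no. 2, 2016.
\bibitem{boob} D. Boob, Q. Deng, and G. Lan, ``Level constrained first order methods for function constrained optimization,'' arXiv:2205.08011, 2022.
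\bibitem{bonnans} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{nocedal} J. Nocedal and S. J. Wright, \emph{Numerical Optimization}, 2nd ed. Springer, 2006.
\bibitem{bertsekas} D. P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed. Athena Scientific, 1999.
\bibitem{berahas} A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, ``A theoretical and empirical comparison of gradient approximations in derivative-free optimization,'' \emph{Found. Comput. Math.}, vol. 22, no. 2, pp. 507--560, 2022.
\bibitem{boyd} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.
\end{thebibliography}

\bigskip\noindent\textbf{Appendix}
\appendix

\section{Proof of Theorem~\ref{th:safe}}\label{ap:safe}
Put $l=l(x)>0$. The sets $\mathcal B_l(x)$ and $\mathcal S$ are convex and contain $x$. To prove that either is strictly feasible, it suffices to treat its points $y$ with $[x,y]\subset\Omega$. Indeed, a segment from $x$ to a point that is not strictly feasible has a first point $y$ with $\max_if_i(y)=0$, and this $y$ has $[x,y]\subset\Omega$.

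Let $[x,y]\subset\Omega$ and $t=\|y-x\|$. If $t\le l$, Assumption~\ref{as:smooth} gives $f_i(y)<f_i(x)+L_{\max}l\le0$. Hence $\mathcal B_l(x)$, which contains the samples, is strictly feasible. For any $t$, integrating $\nabla f_i$ along the segment gives
\begin{equation}\label{eq:taylor}
|f_i(y)-f_i(x)-\nabla f_i(x)^\top(y-x)|\le M_it^2/2.
\end{equation}
Applied to the samples, this yields $\|\nabla^\nu f_i(x)-\nabla f_i(x)\|\le\alpha_i\nu\le M_il/2$. Inequality \eqref{eq:err} follows, since $\nabla q_i(y)=\nabla^\nu f_i(x)+4M_i(y-x)$ and $\nabla f_i$ is $M_i$-Lipschitz on $\Omega$. Finally, if $y\in\mathcal S$ and $t>l$, then \eqref{eq:taylor} gives
\[
f_i(y)\le f_i(x)+\nabla^\nu f_i(x)^\top(y-x)+M_ilt/2+M_it^2/2<q_i(y)\le0,
\]
so $\mathcal S$ is strictly feasible too. \eop

\section{Proofs of Lemma~\ref{le:mult} and Theorem~\ref{th:acc}}\label{ap:mult}
\textbf{Proof of Lemma~\ref{le:mult}.} Let $\nu_n$, $q_{i,n}$ and $\lambda_n$ belong to the $n$-th step, and put $s_n=y_n^+-y_n$ and $\mathcal A=\mathcal A(x_c)$. Since $\nu_n\le l(y_n)\to l(x_c)$, the vectors $\nabla q_{i,n}(y_n)$ are bounded by \eqref{eq:err}, and so $q_{i,n}(y_n^+)\to f_i(x_c)$. For large $n$, complementarity in \eqref{eq:subkkt} thus forces $\lambda_n^{(i)}=0$ for all $i\notin\mathcal A$.

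If $\mathcal A$ is empty, this proves convergence. Otherwise $l(x_c)=0$, so $\nu_n\to0$. By \eqref{eq:err}, the matrix $G_n$ with columns $\nabla q_{i,n}(y_n^+)$, $i\in\mathcal A$, tends to the matrix $G$ with columns $\nabla f_i(x_c)$, $i\in\mathcal A$. By LICQ, $G^\top G$ is invertible. For large $n$, \eqref{eq:subkkt} therefore gives
\[
(\lambda_n^{(i)})_{i\in\mathcal A}=-(G_n^\top G_n)^{-1}G_n^\top(c+2\mu s_n)\ \longrightarrow\ -(G^\top G)^{-1}G^\top c .
\]
In both cases, $\lambda_n$ tends to some $\lambda_c\ge0$ supported on $\mathcal A$. Passing to the limit in \eqref{eq:subkkt} shows that $(x_c,\lambda_c)$ is a KKT pair. Any KKT multiplier at $x_c$ is supported on $\mathcal A$, so LICQ gives uniqueness. \eop

\medskip\noindent
\textbf{Proof of Theorem~\ref{th:acc}.} Summing \eqref{eq:descent} gives $\mu\sum_k\|x_{k+1}-x_k\|^2\le f_0(x_0)-f^*$. Along a subsequence with $x_k\to x_c$ we thus also have $x_{k+1}\to x_c$, and Lemma~\ref{le:mult} applies. \eop

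\section{Proof of Theorem~\ref{th:out}}\label{ap:out}
Let the terminal step start at $x$ with radius $\nu$, and let $(x^+,\lambda)$ be the output. Put $\varepsilon_i=\alpha_i\nu+5M_i\xi$. By (T1) and \eqref{eq:err}, the gradient of $q_i-f_i$ has norm at most $\varepsilon_i$ on $[x,x^+]$. This function vanishes at $x$ and $\xi\le1$, so also $|q_i(x^+)-f_i(x^+)|\le\varepsilon_i$. Each residual in \eqref{eq:kkt} therefore exceeds its counterpart in \eqref{eq:sp2} by at most
\[
2\mu\xi+2\Lambda\sum_i\varepsilon_i\le2\mu\xi+2\Lambda m\alpha_{\max}\nu+10\Lambda\xi\sum_iM_i\le\frac\eta6+\frac\eta6+\frac\eta6,
\]
where we used (T2), \eqref{eq:nu} and \eqref{eq:h}. The residuals in \eqref{eq:sp2} are at most $\eta/2$, and $x^+\in\Omega$. \eop

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
There is $r>0$ such that every step with both endpoints in $\mathcal B_r(x_c)$ has $\|\lambda\|_\infty\le2\Lambda$, and so satisfies (T2) for every $\eta$. Otherwise, counterexamples for $r=1/n$ would contradict Lemma~\ref{le:mult} and Assumption~\ref{as:dual}. By Assumption~\ref{as:min}, we may shrink $r$ so that $x_c$ is the only minimizer of $f_0$ on $\Omega\cap\mathcal B_r(x_c)$.

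We have $f_0(x_c)<f_0(x_0)$. If not, \eqref{eq:descent} would make the trajectory constant, so $x_c=x_0$ would be interior to $\Omega$, where a linear function has no strict local minimum. By compactness, we can thus choose $\sigma\in(f_0(x_c),f_0(x_0))$ with $f_0>\sigma$ on $\Omega\cap\mathcal{SP}_r(x_c)$. Let
\[
U:=\{x:\|x-x_c\|<r,\ f_0(x)<\sigma\}.
\]
A step that starts in $U$ ends in $U$: by \eqref{eq:descent} and linearity, $[x,x^+]$ lies in $\Omega\cap\{f_0<\sigma\}$, so it cannot meet $\mathcal{SP}_r(x_c)$. As $U$ is a neighborhood of $x_c$, some $x_N$ belongs to it. Choose $\bar\eta\in(0,1)$ with $N\bar\eta^2\le144\mu(f_0(x_0)-\sigma)$. For $\eta\le\bar\eta$, the bound $\xi\le\eta/(12\mu)$ gives
\begin{equation}\label{eq:before}
N\mu\xi^2\le f_0(x_0)-\sigma.
\end{equation}

Now take any trajectory that is in $U$ at time $N$, and suppose that its first $n$ steps are not terminal. From time $N$ on, these steps satisfy (T2), so they violate (T1), and each lowers $f_0$ by more than $\mu\xi^2$. Hence
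\[
(n-N)\mu\xi^2\le\sigma-f^*,
\]
which is also true if $n<N$. Adding \eqref{eq:before} gives $n\le\overline{\mathcal K}(\eta)$, which is Point 1. For $\eta\le1$, \eqref{eq:h} gives $1/h(\eta)=O(\sqrt d/\eta)$. Each iteration takes $d+1$ samples, so Point 2 follows with Theorems~\ref{th:safe} and~\ref{th:out}. The trajectory was only required to be in $U$ at time $N$, which proves Point 3. \eop

\section{Proof of Proposition~\ref{pr:unif}}\label{ap:unif}
Write $\{x_k^\eta\}$ for the trajectory with radii \eqref{eq:nu}. It suffices to show that $x_k^\eta\to x_k^0$ as $\eta\to0$ for each fixed $k$. Indeed, with $N$ and $U$ given by Theorem~\ref{th:main} for $\{x_k^0\}$, we then have $x_N^\eta\in U$ for small $\eta$.

The claim is trivial for $k=0$; assume it for $k$. Let $F^\eta$ and $q_i^\eta$ be the objective and constraints of \eqref{eq:sp1} at $x_k^\eta$. Since $\nu_k^*\to0$, \eqref{eq:err} shows that their coefficients converge to those of $F^0$ and $q_i^0$. The points $x_{k+1}^\eta$ lie in the compact set $\mathcal P_\beta$. Let $y$ be their limit along some sequence $\eta\to0$, so that $q_i^0(y)\le0$.

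For $0<t\le1$, the point $z_t=(1-t)x_{k+1}^0+tx_k^0$ has $q_i^0(z_t)<0$ by convexity. Hence $q_i^\eta(z_t)<0$ and $F^\eta(x_{k+1}^\eta)\le F^\eta(z_t)$ for small $\eta$. Letting $\eta\to0$ and then $t\to0$ gives $F^0(y)\le F^0(x_{k+1}^0)$. The minimizer is unique, so $y=x_{k+1}^0$. \eop

\section{Proof of Proposition~\ref{pr:ex}}\label{ap:ex}
Write $x=(u,v)$, let $\phi(u)=8(u^6-1)^2$, and take
\[
f_0=v,\qquad f_1=\phi(u)+v^2-9,\qquad x_0=(0,0),\qquad \mu=1,\qquad\Lambda=1/5.
\]
The set $\Omega$ is compact, so Assumptions 1--3 hold with $L_1=M_1=M$ for some $M\ge36$. The gradient of $f_1$ vanishes only at strictly feasible points, so LICQ holds throughout $\Omega$. The KKT points are $(0,-1)$, with multiplier $1/2$, and the strict local minimizers $(\pm1,-3)$, with multiplier $1/6<\Lambda$.

Fix $\eta>0$ and let $\lambda_k$ be the multiplier of the step from $x_k=(u_k,v_k)$. The first coordinate of \eqref{eq:subkkt} and the mean value theorem give
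\begin{equation}\label{eq:u}
u_{k+1}=u_k-\frac{\lambda_k}{2+4M\lambda_k}\,\phi'(w_k),\qquad u_k<w_k<u_k+\nu_k^*.
\end{equation}
Here $\nu_k^*\le\min\{1/4,\eta\}$ by \eqref{eq:nu}. Also $|\phi'(w_k)|\le M$, as this is a difference quotient of $f_1$ between feasible points. Thus $|u_{k+1}-u_k|\le1/4$.

Since $\phi'<0$ on $(0,1)$, we have $u_{k+1}\ge u_k$ whenever $0\le u_k\le1/2$, strictly if $\lambda_k>0$. By induction, $u_{k+1}\ge\min\{u_k,1/4\}\ge0$ for all $k$. Some $\lambda_k$ is positive, for otherwise $v_k=-k/2$ would be unbounded. Therefore $\liminf_ku_k>0$. By Theorem~\ref{th:acc}, the only accumulation point is $x_c=(1,-3)$, and Assumptions~\ref{as:licq}--\ref{as:min} hold.

Now let $\eta\le1/10$. If $u_k\le\eta$, then \eqref{eq:u} gives $u_{k+1}-u_k\le96(2\eta)^5/(4M)\le32\eta^5$. Hence $u_k\le\eta$ for all $k\le1/(32\eta^4)$. For these $k$, feasibility gives $v_k^2\le1+16\eta^6$, so $|v_k|\le1.1$. For every $0\le\lambda\le2\Lambda$, the second coordinate of $c+\lambda\nabla f_1(x_k)$ is then $1+2\lambda v_k\ge0.12>\eta$. By (T2) and Theorem~\ref{th:out}, the algorithm cannot return $x_k$. \eop

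\end{document}
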